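\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\calE}{\mathcal{E}}

\title{Best of All Worlds: Learning Every Loss Sequence\\ at the Stochastic Rate of Its Running Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A best-of-both-worlds algorithm has small regret when the losses are nearly stochastic and worst-case regret otherwise. We prove a guarantee that needs no such case distinction. We consider $T$ rounds of learning over $K$ policies, with any feedback that permits unbiased estimation of loss differences. This includes episodic MDPs with known transition, linear bandits, feedback graphs and partial monitoring. On \emph{every} loss sequence, the regret of our algorithm is at most $\mathrm{polylog}(KT)$ times the largest stochastic complexity of a running average of that sequence. The complexity is the value of an explicit allocation problem. For linear feedback, we show that it is also a local lower bound for every algorithm on i.i.d.\ losses. Gap-dependent guarantees from the stochastic world therefore transfer to arbitrary sequences, even adaptively chosen ones. The main technical step is to treat exploration as an online covering problem in which the adversary deletes the cheap experiments.
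\end{abstract}

\section{Introduction}

We study online learning with partial feedback. In each of $T$ rounds, a learner executes one of $K$ policies and receives some information about the current losses. Her regret is the excess of her total loss over that of the best policy in hindsight. A leading example is an episodic Markov Decision Process (MDP), in which she sees only the losses along her own trajectory.

For i.i.d.\ losses, the attainable regret depends on the instance: on the gaps between policies, and on how cheaply one policy can be used to learn about another. For adversarial losses, the usual guarantee is a worst-case rate such as $\sqrt T$. Jin and Luo~\cite{jin2020} showed that one algorithm for MDPs with known transition can have regret $\order(\log T)$ in the first case, $\otil(\sqrt T)$ in the second, and $\otil(\sqrt C)$ when i.i.d.\ losses suffer corruption of total size $C$. Similar theorems now exist for many models. They typically single out a benign regime, defined by one fixed optimal policy, and prove for it a bound whose form is dictated by the algorithm. That bound can be far above the complexity of the instance.

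This suggests a more basic question: \emph{can an individual loss sequence be substantially harder than the stochastic instances that its own averages describe?}

We show that, up to logarithmic factors and in a local sense, it cannot. Let $\Delta_t$ be the vector of gaps of the average loss over the first $t$ rounds. We define a complexity $\rho(\Delta,n)$, the cost of verifying a gap vector $\Delta$ in $n$ rounds, and prove two theorems. First, a single algorithm guarantees
\begin{equation}\label{eq:informal}
\Reg_T\;\lesssim\;\lambda\,\Big(1+\E\max_{t\le T}\rho(\Delta_t,t/\lambda)\Big),\qquad \lambda=\mathrm{polylog}(KT),
\end{equation}
against every adaptive adversary. Second, under linear feedback, every algorithm suffers regret of order $\rho(\Delta,n)$, less an additive term independent of the gaps, on some i.i.d.\ instance whose gaps are close to $\Delta$.

The stochastic, corrupted and adversarial regimes are three ways of evaluating~\eqref{eq:informal}, and the evaluation already gives new results. On a standard three-action linear bandit with minimal gap $\epsilon$, we get $\otil(1+\sqrt C)$ uniformly in $\epsilon$. The bounds we know are either linear in $C$ or grow with $1/\epsilon$. The theorem also covers sequences outside these regimes: the regret can be polylogarithmic while the best policy keeps changing.

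Our goal is a general statistical principle, and the generality has a price. The factor $\lambda$ is of order $\log^8(KT)$, and the algorithm enumerates the policies. For the class of all policies of a tabular MDP, $\lambda$ is polynomial and the running time exponential in the number of states. There we improve the dependence on the instance, but not the polynomial factors of specialized methods.

\paragraph{Techniques.}
We use no self-bounding inequality. The algorithm tracks the cumulative gap of every policy up to a constant factor, above a common floor. Two obstacles arise that are absent for i.i.d.\ losses.

First, a policy that was far behind, and hence was measured crudely, may catch up. Its past losses cannot be measured again. We arrange that such a comeback earns negative regret proportional to the old gap, which pays for a coarser resolution from then on.

Second, the cheapest exploration design changes as the gaps grow. The adversary may make each design expensive just after the learner adopts it, and paying for every change could cost a factor polynomial in $K$. We show that a harmonic average of all \emph{future} optimal designs is one fixed allocation that works throughout. An online covering algorithm then competes with this allocation at a polylogarithmic cost.

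\paragraph{Related work.}
Best-of-both-worlds guarantees began with~\cite{bubeck2012}. The self-bounding approach of~\cite{wei2018,zimmert2021} was brought to MDPs in~\cite{jin2020} and developed in~\cite{jin2021,li2026}. It has also been applied to partial monitoring~\cite{tsuchiya2023} and turned into a general reduction with bounds in terms of the minimal gap~\cite{dann2023}. Closest to our aim, Lee et al.~\cite{lee2021} combine near instance-optimality and worst-case optimality in linear bandits, with an additive dependence on $C$.

Conditions on cumulative losses have been used before in special cases. Seldin and Slivkins~\cite{seldin2014} treat multi-armed bandits in which one arm keeps a linear lead. For full information, see~\cite{huang2017,mourtada2019}. The decision-estimation coefficient relates the \emph{worst-case} difficulty of adversarial and stochastic problems~\cite{foster2022}, and~\cite{hanneke2026} characterizes learnability of adversarial noisy bandits. Our complexity is a finite-time relative of the allocation programs of~\cite{graves1997,lattimore2017,wagenmaker2021} and of the constrained coefficient of~\cite{foster2023}. Our lower bound uses the same kind of change of measure.

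Several tools are borrowed. The weight update combines Prod~\cite{cesa2007} with multi-scale mirror descent~\cite{bubeck2017,chen2021}. Negative regret is used to pay for poor estimates in~\cite{agarwal2017}. The covering routine follows the pattern of online mixed packing and covering~\cite{azar2013}.

\section{Preliminaries}

There are $K\ge2$ policies, forming a set $\Pi$, and $T\ge2$ rounds. In round $t$, an adversary who knows the past chooses a vector $\ell_t\in[0,1]^\Pi$ of expected losses, together with the law of the feedback. The learner then draws $\pi_t$ and observes the feedback. We write $\E_t$ for the expectation given the past and the adversary's choice. With $\ell_{1:t}=\sum_{s\le t}\ell_s$, the regret is
\[
\Reg_T=\E\Big[\sum_{t=1}^T\ell_t(\pi_t)-\min_{\pi}\ell_{1:T}(\pi)\Big].
\]
The cumulative and average gaps are
\[
G_t(\pi)=\ell_{1:t}(\pi)-\min_{\pi'}\ell_{1:t}(\pi'),\qquad \Delta_t=G_t/t .
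\]
Note that $|G_t(\pi)-G_{t-1}(\pi)|\le1$. A policy with $G_t(\pi)=0$ is a \emph{leader}. On an i.i.d.\ instance, $\ell_t$ and $\Delta_t$ do not depend on $t$.

\paragraph{More notation.}
For a nonnegative vector $\mu$, let $|\mu|$ be the sum of its entries. Inequalities between vectors are coordinatewise, $\|x\|_M^2=x^\top Mx$, and $\otil$ hides powers of $\log(KT)$.

\subsection{Conditions on the feedback}\label{sec:feedback}

We assume nothing about the losses. About the feedback, we assume that the learner knows a \emph{variance function} $\sigma_\mu^2(\pi,\pi')\in[0,\infty)$, defined for $\mu\in(0,\infty)^\Pi$, with two properties.
\begin{enumerate}[label=(V\arabic*)]
\item It is convex and coordinatewise nonincreasing in $\mu$, and $\sigma^2_{a\mu}=\sigma^2_\mu/a$ for $a>0$.
\item If $\pi_t$ is drawn from a distribution $\omega$ of full support, the learner can compute estimates $g_t(\pi,\pi')$ with $\E_t\,g_t(\pi,\pi')=\ell_t(\pi)-\ell_t(\pi')$ and $\E_t\,g_t(\pi,\pi')^2\le\sigma_\omega^2(\pi,\pi')$.
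\end{enumerate}
Every finite partial monitoring game with estimable loss differences has such a function. Let $o(a,z)$ be the observation for action $a$ and outcome $z$. Take the minimum of $\sum_a\max_o f(a,o)^2/\mu(a)$ over all $f$ for which $\sum_a f(a,o(a,z))$ equals the loss difference at every $z$.

\paragraph{Linear feedback.}
Let $\Psi\subset\mathbb R^d$ be a set of measurement vectors, and let $\Theta=\{\theta:|\ip{\psi,\theta}|\le1\text{ for all }\psi\in\Psi\}$. The adversary picks $\theta_t\in\Theta$, and $\ell_t(\pi)=\frac12+\ip{x_\pi,\theta_t}$. The known vectors $x_\pi$ satisfy $|\ip{x_\pi,\theta}|\le\frac12$ on $\Theta$. Executing $\pi$ reveals a random list of vectors $\psi_i\in\Psi$, whose law is known and depends only on $\pi$. It also reveals values $z_i\in[-1,1]$ whose means, given the list, are $\ip{\psi_i,\theta_t}$. Define
\begin{equation}\label{eq:linear}
W(\mu)=\sum_\pi\mu(\pi)\,\E_\pi\sum_i\psi_i\psi_i^\top,\qquad
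\sigma^2_\mu(\pi,\pi')=\kappa\,\|x_\pi-x_{\pi'}\|^2_{W(\mu)^{-1}},
\end{equation}
where $W(\mu)$ is assumed invertible for positive $\mu$. Then (V1) holds, and $\sum_i(x_\pi-x_{\pi'})^\top W(\omega)^{-1}\psi_i z_i$ is an unbiased estimate. By Cauchy--Schwarz, (V2) holds if this sum always has at most $\kappa$ nonzero terms. Linear bandits have $\kappa=1$ and feedback graphs have $\kappa=2$.

\paragraph{Episodic MDPs with known transition.}
Consider a layered MDP with states $S$, actions $A$ and horizon $L$, as in~\cite{jin2020}, and any set $\Pi$ of deterministic policies. Discard unreachable pairs. Let $q^\pi$ be the occupancy measure of $\pi$, and let $q^\mu=\sum_\pi\mu(\pi)q^\pi$. After dividing episode losses by $L$, this is linear feedback with $d\le|S||A|$, $x_\pi=q^\pi/(2L)$, $W(\mu)=\mathrm{diag}(q^\mu)$ and $\kappa=L$. The measurement vectors are the indicators of the visited pairs.

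\subsection{The complexity of a gap vector}

For a gap vector $\Delta$ and a real $n>0$, let $\rho(\Delta,n)$ be the infimum of all $\rho\ge0$ for which some distribution $\mu$ of full support satisfies
\begin{equation}\label{eq:rho}
n\ip{\mu,\Delta}\le\rho,\qquad
\sqrt n\,\sigma_\mu(\pi,\pi')\le\rho+n\Delta(\pi)+n\Delta(\pi')\quad\text{for all }\pi,\pi'.
\end{equation}
In words, $n$ rounds of $\mu$ cost at most $\rho$, and they measure each cumulative gap to within its own size plus $\rho$. Suppose the optimal policy $\pi^\star$ is unique. As $n\to\infty$ with $\rho$ fixed, the constraints involving $\pi^\star$ become $\sigma_{n\mu}(\pi,\pi^\star)\le\Delta(\pi)$. Up to constants, these are the constraints of the asymptotic lower bound for linear bandits~\cite{lattimore2017}.

To bound $\rho$ from above, we may use any nonnegative $\mu$ with $|\mu|\le1$. Indeed, we can put the missing mass on a leader and mix in a vanishing amount of the uniform distribution. The following bounds are proved in Appendix~\ref{app:rho}.

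\begin{lemma}\label{lem:rho}
\begin{enumerate}[label=(\roman*)]
\item For linear bandits and for MDPs, $\rho(\Delta,n)\le\sqrt{dn}$.
\item Consider an MDP with all deterministic policies, unique optimal actions $\pi^\star(s)$, and action gaps $\gap(s,a)=Q^\star(s,a)-V^\star(s)$. Then $\rho(\Delta,n)\le3L\sum_s\sum_{a\ne\pi^\star(s)}1/\gap(s,a)$.
\item If $\frac12\Delta\le\Delta'\le\frac32\Delta$, then $\rho(\Delta',n)\le6\rho(\Delta,n/4)$.
\end{enumerate}
\end{lemma}

\section{Algorithm and Main Results}

We use the following constants, which we have not tried to optimize:
\[
k=\lceil3\ln(KT)\rceil,\qquad \varepsilon=\frac1{80k},\qquad \gamma=2\cdot10^9k^6,\qquad \lambda=200\gamma k^2 .
\]
Each policy has a nondecreasing \emph{level} $r(\pi)$ in the set $\mathcal R=\{3200k\cdot2^i:i=0,1,\dots\}\cap[0,4T]$. Note that $|\mathcal R|\le\min\{k,T\}$. The smallest current level is the \emph{base level} $R$, and $N=\{\pi:r(\pi)=R\}$. We will show that $r(\pi)$ stays within a constant factor of $R+G_t(\pi)$. A \emph{phase} is a period in which $R$ is constant.

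Exploration is bought in the form of \emph{items} $(\pi,r)\in\Pi\times\mathcal R$. One unit of $(\pi,r)$ supplies weight $R/r$ on $\pi$ until the level of $\pi$ exceeds $r$, so it costs about $R$ in regret. An allocation $c\in(0,\infty)^{\Pi\times\mathcal R}$ therefore gives, in round $t$, the design
\[
\mu_t[c](\pi)=\sum_{r\in\mathcal R:\ r\ge r(\pi)}c(\pi,r)\,\frac Rr .
\]
For a pair of items $j=((\pi,r),(\pi',r'))$, let
\[
F_{t,j}(c)=\frac{\gamma\,\sigma^2_{\mu_t[c]}(\pi,\pi')}{(r+r')^2}\quad\text{if $r=r(\pi)$ and $r'=r(\pi')$},
\]
and let $F_{t,j}=0$ otherwise. The \emph{load} $H_j$ is the sum of $F_{s,j}(c_s)$ over the earlier rounds $s$ of the phase. Let $c^-$ be the previous allocation of the phase, or the uniform distribution on items at the start of a phase. The proposed allocation solves the convex program
\begin{equation}\label{eq:cover}
c_t=\argmin_{c}\ \sum_{a\in\Pi\times\mathcal R}\Big(c(a)\ln\frac{c(a)}{c^-(a)}-c(a)\Big)+8k\ln\sum_j\exp\big(H_j+F_{t,j}(c)\big).
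\end{equation}
It is \emph{accepted} if $|c_t|\le9k$ and $H_j+F_{t,j}(c_t)\le k$ for every $j$. A rejection signals that the sequence is too hard for the current base level.

Algorithm~\ref{alg:main} mixes this design with a multiplicative-weights distribution. The learning rate of each policy is inversely proportional to its level.

\begin{algorithm}[t]
\caption{Gap tracking with online covering}\label{alg:main}
\textbf{Initialize:} $R=3200k$, and $r(\pi)=R$, $w(\pi)=e^{-k}$ for all $\pi$.\\
\textbf{Define:} $\textsc{Raise}(R')$ sets $R=R'$, lifts all lower levels to $R'$, and starts a new phase.\\
\textbf{Conventions:} whenever $r(\pi)$ changes, reset $w(\pi)=e^{-k}$. If any level exceeds $4T$, stop and play arbitrarily in the remaining rounds.\\[3pt]
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}[nosep]
\item Compute $c_t$ by~\eqref{eq:cover}. While it is rejected, call $\textsc{Raise}(2R)$ and recompute it.
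\item Let $\mu_t=\mu_t[c_t]$, let $\nu_t$ be uniform on $N$, and let $e_t=\frac{\mu_t}{9k}+\big(1-\frac{|\mu_t|}{9k}\big)\nu_t$.
\item Let $\eta_t(\pi)=800k/r(\pi)$ and $p_t(\pi)=w(\pi)\exp(\eta_t(\pi)\xi_t)$, with $\xi_t\in\mathbb R$ chosen so that $|p_t|=1$.
\item Execute $\pi_t\sim\omega_t=(1-\varepsilon)p_t+\varepsilon e_t$.
\item For each $\pi$, writing $\eta=\eta_t(\pi)$, set
\begin{gather*}
y_t(\pi)=\textstyle\sum_{\pi'}\nu_t(\pi')g_t(\pi,\pi')\ \text{ clipped to }\big[-\frac1{4\eta},\frac1{4\eta}\big],\qquad
v_t(\pi)=\sum_{\pi'}\nu_t(\pi')\sigma^2_{\omega_t}(\pi,\pi'),\\
\tilde y_t(\pi)=y_t(\pi)+\min\big\{\eta v_t(\pi),\tfrac1{2\eta}\big\},\qquad w(\pi)=p_t(\pi)\big(1-\eta\tilde y_t(\pi)\big).
\end{gather*}
\item Let $\widehat G_t(\pi)=y_{1:t}(\pi)-\min_{\pi'\in N}y_{1:t}(\pi')$. Using the current levels, say that $\pi$ is \emph{promoted} if $\widehat G_t(\pi)>r(\pi)$, and that it \emph{comes back} if $r(\pi)>R$ and $\widehat G_t(\pi)<r(\pi)/8$.
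\item Double the level of each promoted policy. If any policy comes back, call $\textsc{Raise}$ with the largest level of such a policy.
\end{enumerate}
\end{algorithm}

\subsection{Main Results}

Our main theorem holds for every variance function and every adversary. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} guarantees
\[
\Reg_T\le3\lambda\,\E\Big[\max_{t\le T}\rho(\Delta_t,t/\lambda)\Big]+\order(k),\qquad\text{where }\lambda=\order\big(\log^8(KT)\big).
\]
\end{theorem}

Some dependence on $\log K$ is necessary. With full information, $\rho(\Delta,n)\le\sqrt n$, whereas the minimax regret is of order $\sqrt{T\log K}$.

Next we show that $\rho$ is the right measure of stochastic difficulty under linear feedback. In the i.i.d.\ instance $\theta\in\Theta$, the observations $z_i$ are independent signs with means $\ip{\psi_i,\theta}$. Let $\Delta_\theta$ be its gap vector. Fix \emph{any} algorithm, and let $\Reg_n(\theta)$ be its regret over $n$ rounds of this instance. Define its worst-case regret $M_n=\sup_{\theta\in\Theta}\Reg_n(\theta)$ and its local regret
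\[
U_n(\Delta)=\sup\Big\{\Reg_n(\theta'):\ \theta'\in\Theta,\ \ \frac{\Delta}4-\frac{4M_n}n\le\Delta_{\theta'}\le\Delta+\frac{4M_n}n\Big\},\qquad U_0=0.
\]
The supremum is over instances with the same gaps as $\Delta$, up to a constant factor and up to the algorithm's own worst-case resolution. Some reference to $M_n$ is needed, since an algorithm could simply guess the best policy.

The additive term below is $D=|S||A|$ for MDPs. Otherwise, $D\ge1$ is any number such that some distribution $\bar\mu$ has $\|\psi\|^2_{W(\bar\mu)^{-1}}\le D$ for all $\psi\in\Psi$. One can take $D=d$ for linear bandits~\cite{kiefer1960} and $D=K$ for feedback graphs.

\begin{theorem}\label{thm:lower}
Under linear feedback, for every algorithm, every $\theta\in\Theta$ and every $m>0$,
\[
\rho(\Delta_\theta,m)\le640\kappa\big(8U_n(\Delta_\theta)+D\big),\qquad\text{where }n=\lfloor m/(160\kappa)\rfloor .
\]
\end{theorem}

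The proof is in Appendix~\ref{app:lower}. Since $\Delta_t$ is the gap vector of $\frac1t\sum_{s\le t}\theta_s\in\Theta$, the two theorems combine as follows.

\begin{corollary}\label{cor:transfer}
Under linear feedback, let $U$ be the local regret of an arbitrary algorithm on i.i.d.\ instances. Against every adversary, Algorithm~\ref{alg:main} has
\[
\Reg_T=\order\Big(\kappa\lambda\Big(D+\E\max_{t\le T}U_{n_t}(\Delta_t)\Big)\Big),\qquad n_t=\Big\lfloor\frac{t}{160\kappa\lambda}\Big\rfloor .
\]
\end{corollary}

Algorithm~\ref{alg:main} does not depend on the algorithm it is compared with. It thus inherits all local stochastic guarantees at once. Because $U_n\le M_n$, it also inherits the stochastic minimax rate. The familiar regimes follow from Lemma~\ref{lem:rho}.

\begin{corollary}\label{cor:three}
For linear bandits and MDPs, $\Reg_T=\otil(\sqrt{dT})$ always. If $\frac12\Delta\le\Delta_t\le\frac32\Delta$ for all $t\ge t_0$, then
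\[
\Reg_T=\otil\Big(1+\sup_{n\le T}\rho(\Delta,n)+\sqrt{d\,t_0}\Big).
\]
\end{corollary}

The stochastic case is $t_0=0$. Next, suppose that $\sum_t\|\ell_t-\ell\|_\infty\le C$, where $\ell$ has a unique optimal policy and minimal gap $\Delta_{\min}$. Then $t_0=4C/\Delta_{\min}$ suffices. This gives the $\sqrt C$ behavior found in~\cite{zimmert2021,jin2020}, with the complexity of the instance as the leading term.

The value of $t_0$ can be much smaller. Following~\cite{lattimore2017}, take the linear bandit with actions $(1,0)$, $(0,1)$ and $(1-\epsilon,2\epsilon)$, and with $\theta=(-\frac12,0)$. Its minimal gap is of order $\epsilon$. For $n\ge40$, put mass $20/n$ on the second action and the rest on the first. Together with Lemma~\ref{lem:rho}(i) for smaller $n$, this shows that $\rho(\Delta,n)\le9$ for all $n$. If $\sum_t\|\theta_t-\theta\|_2\le C$, then $t_0=9C$ suffices. The regret is therefore $\otil(1+\sqrt C)$ for every $\epsilon$.

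Finally, no policy needs to stay optimal. Suppose that for each $t$, the design concentrated on a leader satisfies $\sigma^2(\pi,\pi')\le\beta(\Delta_t(\pi)+\Delta_t(\pi')+1/T)$. Then $\rho\le\beta/4+1$ by the AM--GM inequality, and the regret is $\otil(1+\beta)$. For example, let the $x_\pi$ form a $1/T$-net of a circle, and let the learner observe one random coordinate of $\theta_t$. Then $\beta=\order(1)$ as long as the running averages of $\theta_t$ stay bounded away from zero, however their direction moves.

\section{Analysis Sketch}

The proof of Theorem~\ref{thm:main} has four steps. Complete arguments are in the appendix.

\paragraph{First step.}
The acceptance test bounds, deterministically, the variance that a policy accumulates at each level. Its cumulative loss is thus known to within one percent of its level. The rules for promotions and comebacks then keep $r(\pi)$ within a constant factor of $R+G_t(\pi)$.

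\paragraph{Second step.}
We show that no rejection occurs once $R>\lambda\max_t\rho(\Delta_t,t/\lambda)$. Let $\mu^\star_s$ solve~\eqref{eq:rho} for the prefix of length $s$. Imagine buying $\mu_s^\star/s$ for every $s$ at the start of the phase, using the items of round $s$. This takes $\order(\log T)$ units. Levels only increase, so in round $t$ all purchases made for rounds $s\ge t$ are still available. A pair of items that remains current for $i$ rounds is served by $i$ designs, and its variance is proportional to $1/i$. Its total load is a harmonic sum. The update~\eqref{eq:cover} competes with this fixed allocation without knowing it.

\paragraph{Third step.}
By summation by parts, exploration is charged only when its weight on a policy decreases, and the charge is that policy's current gap. This gives a total of $\order(kR)$, where $R$ is the final base level. However, comebacks can make $R$ much larger than the target bound.

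\paragraph{Fourth step.}
A policy promoted to level $r$ restarts with a fresh weight while it trails by about $r/2$. From then on, the distributions $p_t$ lose at most $r/32$ against it, measured in a surrogate loss. If it comes back, they have gained a constant fraction of $r$ on the leader. An induction shows that enough of this gain is retained. Up to the target bound, their regret is at most $-R/6$, which cancels the exploration cost $\order(\varepsilon kR)$.

\section{Conclusion}

We have shown that the regret on an arbitrary loss sequence is controlled by the stochastic complexity of its running averages, and that this complexity is locally optimal under linear feedback. Several questions remain. The power of $\log K$ is probably not tight, and an efficient version for large structured policy classes is desirable. The measure $\rho$ treats an exact tie like a near tie, although exact ties can be easier. Finally, MDPs with unknown transition are not covered, since the variance function~\eqref{eq:linear} would have to be learned.

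\begin{thebibliography}{99}\small
\bibitem{agarwal2017} A.~Agarwal, H.~Luo, B.~Neyshabur, R.~Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{azar2013} Y.~Azar, U.~Bhaskar, L.~Fleischer, D.~Panigrahi. Online mixed packing and covering. SODA, 2013.
\bibitem{bubeck2017} S.~Bubeck, N.~Devanur, Z.~Huang, R.~Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
\bibitem{bubeck2012} S.~Bubeck, A.~Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
\bibitem{cesa2007} N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
\bibitem{chen2021} L.~Chen, H.~Luo, C.-Y.~Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
\bibitem{dann2023} C.~Dann, C.-Y.~Wei, J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
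\bibitem{foster2023} D.~Foster, N.~Golowich, Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
\bibitem{foster2022} D.~Foster, A.~Rakhlin, A.~Sekhari, K.~Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
\bibitem{graves1997} T.~Graves, T.~L.~Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J.\ Control Optim., 1997.
\bibitem{hanneke2026} S.~Hanneke, K.~Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
\bibitem{huang2017} R.~Huang, T.~Lattimore, A.~Gy\"orgy, C.~Szepesv\'ari. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. JMLR, 2017.
\bibitem{jin2021} T.~Jin, L.~Huang, H.~Luo. The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. NeurIPS, 2021.
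\bibitem{jin2020} T.~Jin, H.~Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. NeurIPS, 2020.
\bibitem{kiefer1960} J.~Kiefer, J.~Wolfowitz. The equivalence of two extremum problems. Canad.\ J.\ Math., 1960.
\bibitem{lattimore2017} T.~Lattimore, C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
\bibitem{lee2021} C.-W.~Lee, H.~Luo, C.-Y.~Wei, M.~Zhang, X.~Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
\bibitem{li2026} M.~Li, T.~Tsuchiya, K.~Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903, 2026.
\bibitem{mourtada2019} J.~Mourtada, S.~Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. JMLR, 2019.
\bibitem{seldin2014} Y.~Seldin, A.~Slivkins. One practical algorithm for both stochastic and adversarial bandits. ICML, 2014.
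\bibitem{tsuchiya2023} T.~Tsuchiya, S.~Ito, J.~Honda. Best-of-both-worlds algorithms for partial monitoring. ALT, 2023.
\bibitem{wagenmaker2021} A.~Wagenmaker, J.~Katz-Samuels, K.~Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
\bibitem{wei2018} C.-Y.~Wei, H.~Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
\bibitem{zimmert2021} J.~Zimmert, Y.~Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:three}}\label{app:main}

We write $r_t$, $R_t$ and $N_t$ for the values in force when $\pi_t$ is drawn. An item $(\pi,r)$ is \emph{active} in the rounds with $r_t(\pi)=r$, which form an interval. Let $T'$ be the number of rounds played before the algorithm stops. Whether $t\le T'$ is determined before $\pi_t$ is drawn.

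Let $B_t$ be the base level produced by the latest rejection up to round $t$, or $3200k$ if there has been none. Let $B$ be its final value, including a rejection that stops the algorithm. Finally, put
\[
\bar y_t(\pi)=\ell_t(\pi)-\ip{\nu_t,\ell_t},\qquad \rho^\star=\max_{t\le T}\rho(\Delta_t,t/\lambda).
\]
Before clipping, the estimate in Step~5 has mean $\bar y_t(\pi)$. By Jensen's inequality, its second moment is at most $v_t(\pi)$. Since $|x|-\frac1{4\eta}\le\eta x^2$, we obtain
\begin{equation}\label{eq:bias}
|\E_ty_t(\pi)-\bar y_t(\pi)|\le\eta_t(\pi)v_t(\pi),\qquad \E_t\tilde y_t(\pi)\ge\bar y_t(\pi).
\end{equation}
For the second inequality, note that if the minimum in Step~5 equals $\frac1{2\eta}$, then $\tilde y_t(\pi)\ge\frac1{4\eta}\ge1$.

The next four lemmas correspond to the four steps of the sketch.

\begin{lemma}[Tracking]\label{lem:track}
There is an event $\calE$ of probability at least $1-3(KT)^{-5}$ on which the following hold.
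\begin{enumerate}[label=(\alph*)]
\item For every item $(\pi,r)$, with $\eta=800k/r$ and sums over its active rounds up to any time,
\[
\eta^2\sum v_t(\pi)\le k,\qquad \eta\Big|\sum\big(y_t(\pi)-\bar y_t(\pi)\big)\Big|\le4k,\qquad \eta^2\sum y_t(\pi)^2\le4k .
\]
\item Whenever an allocation is proposed in round $t$, the current levels satisfy $G_t(\pi)\le2r(\pi)$ and $r(\pi)\le R+20G_t(\pi)$.
\item If $\pi$ is promoted to level $r$ in round $t$, then $G_t(\pi)\ge0.49r$. If it comes back at level $r$, then $G_t(\pi)\le0.15r$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rejections]\label{lem:reject}
On $\calE$, we have $B\le\max\{3200k,\,2\lambda\rho^\star\}$.
\end{lemma}

\begin{lemma}[Exploration]\label{lem:explore}
Let $X_e=\sum_{t\le T'}\ip{e_t,\ell_t}-\min_\pi\ell_{1:T'}(\pi)$. On $\calE$, we have $X_e\le4kR_{T'}$.
\end{lemma}

\begin{lemma}[Exploitation]\label{lem:exploit}
Let $X_p=\sum_{t\le T'}\big(\ip{p_t,\tilde y_t}+\ip{\nu_t,\ell_t}\big)-\min_\pi\ell_{1:T'}(\pi)$. On $\calE$, we have $X_p\le B+1-R_{T'}/6$.
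\end{lemma}

If $T'=0$, the last two lemmas hold trivially with $R_0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:bias} and the definition of $\omega_t$,
\[
\Reg_T\le\E\big[(1-\varepsilon)X_p+\varepsilon X_e+(T-T')\big].
\]
Work on $\calE$. Since $4k\varepsilon=\frac1{20}\le\frac{1-\varepsilon}6$, the first two terms sum to at most $B+1$. By Lemma~\ref{lem:track}(c), a promotion cannot create a level above $4T$. A comeback only uses an existing level. Hence $T'<T$ implies $B>4T$, so $T-T'\le B/4$.

Off $\calE$, the expression inside the expectation is $\order(T^2)$, because $\tilde y_t\le4T$. This contributes $\order(1)$. Lemma~\ref{lem:reject} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
In Theorem~\ref{thm:main}, use Lemma~\ref{lem:rho}(i) for $t<t_0$ and Lemma~\ref{lem:rho}(iii) for $t\ge t_0$. For the first claim, use part~(i) for all $t$.
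\end{proof}

\subsection{Proof of Lemma~\ref{lem:rho}}\label{app:rho}

\emph{(i)} Put $u=\sqrt{dn}$ and $h(\pi)=u+n\Delta(\pi)$.

For a linear bandit, the measurement vector of $\pi$ is $\psi_\pi=2x_\pi$. The Kiefer--Wolfowitz theorem~\cite{kiefer1960} states that every finite spanning set in $\mathbb R^d$ carries a distribution whose second-moment matrix $M$ satisfies $\|a\|^2_{M^{-1}}\le d$ on the set. Let $\alpha$ be this distribution for the vectors $\psi_\pi/h(\pi)$, and set $\mu(\pi)=\alpha(\pi)u^2/h(\pi)^2$.

For an MDP, choose for each pair $z=(s,a)$ a policy $\pi_z$ maximizing $q^\pi(z)/h(\pi)^2$, and give it mass $u^2/(d\,h(\pi_z)^2)$. Then $q^\mu\ge u^2q^\pi/(d\,h(\pi)^2)$ for every $\pi$.

In both cases $|\mu|\le1$, $n\ip{\mu,\Delta}\le u$, and $\sqrt\kappa\,\|x_\pi\|_{W(\mu)^{-1}}\le\sqrt d\,h(\pi)/(2u)$. The triangle inequality gives~\eqref{eq:rho} with $\rho=u$.

\emph{(ii)} Let $z=(s,a)$ range over the suboptimal pairs. Put $\delta_z=\gap(z)/L$, $u=2\sum_z1/\delta_z$ and $h(\pi)=u+n\Delta(\pi)$. Let $q_z^\star$ and $q_s^\star$ be the occupancy measures of following $\pi^\star$ from $z$ and from $s$. The performance difference lemma gives
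\[
q^\pi-q^{\pi^\star}=\sum_zq^\pi(z)(q_z^\star-q_s^\star),\qquad \Delta(\pi)=\sum_zq^\pi(z)\delta_z .
\]
Let $\pi_z$ maximize $q^\pi(z)/h(\pi)$. We may assume that it follows $\pi^\star$ after the layer of $s$. Give mass $1/(\delta_zh(\pi_z))$ to $\pi_z$, and the same mass to its modification that plays $\pi^\star(s)$ at $s$. Then $|\mu|\le1$ and $n\ip{\mu,\Delta}\le u$. Moreover,
\[
q^\mu\ge\sum_zb_z(q_z^\star+q_s^\star),\qquad\text{where } b_z=\max_\pi\frac{q^\pi(z)}{\delta_zh(\pi)} .
\]
Cauchy--Schwarz in each coordinate gives
\[
\sigma_\mu^2(\pi,\pi^\star)\le\frac1{4L}\cdot2L\sum_z\frac{q^\pi(z)^2}{b_z}\le\frac{h(\pi)\Delta(\pi)}2\le\frac{h(\pi)^2}{2n}.
\]
By the triangle inequality, \eqref{eq:rho} holds with $\rho=\sqrt2\,u$.

\emph{(iii)} A design that is feasible for $(\Delta,n/4)$ with value $\rho$ has $n\ip{\mu,\Delta'}\le6\rho$. It also has $\sqrt n\,\sigma_\mu(\pi,\pi')\le2\rho+n\Delta'(\pi)+n\Delta'(\pi')$. \qed

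\section{Proof of Lemma~\ref{lem:track}}

\paragraph{Variance.}
Fix an item $(\pi,r)$ and a phase. Within the phase, $N_t$ only shrinks. It is never empty, since the minimizer in Step~6 is not promoted. We have $\omega_t\ge\mu_t/(720k^2)$. By (V1) and the acceptance test, for each $\pi'$,
\[
\sum_{t\text{ in the phase}:\ r_t(\pi)=r,\ \pi'\in N_t}\sigma^2_{\omega_t}(\pi,\pi')\le720k^2\cdot\frac{k(2r)^2}\gamma .
\]
Order the policies by the time at which they leave $N_t$, latest first. The $i$-th one has $\nu_t(\pi')\le1/i$ throughout the phase, and $\sum_{i\le K}1/i\le k$. There are at most $k$ phases, so $\sum v_t(\pi)\le2880k^5r^2/\gamma$. By the choice of $\gamma$, the first inequality in (a) holds surely.

\paragraph{Concentration.}
In an active round, let $Z=\eta(y_t(\pi)-\E_ty_t(\pi))$. Then $|Z|\le\frac12$ and $\E_ty_t(\pi)^2\le v_t(\pi)$. Therefore
\[
\E_t e^{\pm Z}\le e^{\eta^2v_t(\pi)},\qquad \E_te^{\eta^2y_t(\pi)^2}\le e^{2\eta^2v_t(\pi)}.
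\]
Apply Ville's inequality, with threshold $e^{2k}$, to the three resulting supermartingales of each of the at most $KT$ items. Let $\calE$ be the event that none of them crosses the threshold. Its complement has probability at most $3KTe^{-2k}\le3(KT)^{-5}$. On $\calE$, we have $|\sum Z|\le3k$ and $\eta^2\sum y_t(\pi)^2\le4k$. Adding the bias in~\eqref{eq:bias} proves (a).

Summing the errors $4k/\eta=r/200$ over the levels of $\pi$ gives
\begin{equation}\label{eq:accuracy}
|y_{1:t}(\pi)-\bar y_{1:t}(\pi)|\le r_t(\pi)/100 .
\end{equation}

\paragraph{Levels.}
We show by induction that at every proposal in round $t$,
\begin{equation}\label{eq:invariant}
G_{t-1}(\pi)\le1.02\,r(\pi),\qquad\text{and}\qquad G_{t-1}(\pi)\ge r(\pi)/10\ \text{ if }r(\pi)>R .
\end{equation}
This holds initially and is preserved by \textsc{Raise}. It implies (b), because gaps move by at most $1$ per round and levels are at least $3200$.

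It also implies that every leader after round $t$ lies in $N_t$. The vectors $\bar y_{1:t}$ and $\ell_{1:t}$ differ by a constant, so~\eqref{eq:accuracy} gives
\[
|\widehat G_t(\pi)-G_t(\pi)|\le(r_t(\pi)+R_t)/100\le0.02\,r_t(\pi).
\]
This proves (c). A promoted policy satisfies~\eqref{eq:invariant} for round $t+1$, by (b) and (c). Any other policy has $G_t(\pi)\le1.02\,r_t(\pi)$. If such a policy is above the base level after Step~7, then it did not come back, so $G_t(\pi)\ge(\frac18-0.02)r_t(\pi)\ge r_t(\pi)/10$. This completes the induction. \qed

\section{Proof of Lemma~\ref{lem:reject}}

We first show that the update~\eqref{eq:cover} competes with any fixed allocation. The statement is deterministic.

\begin{lemma}\label{lem:cover}
Number the proposals of a phase $1,\dots,n$. Suppose that some positive $c^\star$ satisfies $|c^\star|\le1$ and $\sum_{t\le n}F_{t,j}(c^\star)\le1$ for every $j$. Then proposal $n$ is accepted.
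\end{lemma}

\begin{proof}
Each $F_{t,j}$ is convex, nonincreasing and homogeneous of degree $-1$. In particular, the minimum in~\eqref{eq:cover} is attained and $c_t\ge c_{t-1}$, where $c_0$ is uniform. Define
\[
H_{t,j}=\sum_{s\le t}F_{s,j}(c_s),\qquad Z_t=\sum_je^{H_{t,j}},\qquad u_{t,j}=\frac{e^{H_{t,j}}}{Z_t},\qquad f_t=\sum_ju_{t,j}F_{t,j},
\]
and let $\Sigma=\sum_{t\le n}f_t(c_t)$. The optimality condition for~\eqref{eq:cover} reads
\[
\ln\big(c_t(a)/c_{t-1}(a)\big)=8k\,h_t(a),
\]
where $-h_t$ is a subgradient of $f_t$ at $c_t$. Homogeneity gives $\ip{h_t,c_t}=f_t(c_t)$. Using $x-y\le x\ln(x/y)$ for the first bound, and convexity of log-sum-exp for the second, we get
\begin{equation}\label{eq:growth}
|c_n|\le1+8k\Sigma,\qquad \ln(Z_n/Z_0)\le\Sigma .
\end{equation}
Since $Z_0\le(KT)^2$, we have $1+\ln Z_0\le k$. Both acceptance conditions therefore follow if $\Sigma\le1$.

The subgradient inequality at the point $2c^\star$ gives
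\begin{equation}\label{eq:compare}
2f_t(c_t)\le\tfrac12f_t(c^\star)+2\ip{h_t,c^\star}.
\end{equation}
We bound the sum of each term on the right. Since $Z_t$ is nondecreasing,
\[
\max_{t\le n}u_{t,j}\le\frac1{Z_0}+\sum_{t\le n}\frac{e^{H_{t,j}}-e^{H_{t-1,j}}}{Z_t}.
\]
Summing over $j$ and using the hypothesis on $c^\star$,
\[
\sum_tf_t(c^\star)\le\sum_j\max_tu_{t,j}\le1+\sum_t\frac{Z_t-Z_{t-1}}{Z_t}\le1+\ln\frac{Z_n}{Z_0}\le1+\Sigma .
\]
Next, $c_0(a)\ge e^{-k}$ and $\ln(1+8k\Sigma)\le\sqrt{8k\Sigma}\le k+2\Sigma$. By~\eqref{eq:growth},
\[
\sum_t\ip{h_t,c^\star}=\frac1{8k}\sum_ac^\star(a)\ln\frac{c_n(a)}{c_0(a)}\le\frac{2k+2\Sigma}{8k}\le\frac{1+\Sigma}4 .
\]
Summing~\eqref{eq:compare} now gives $2\Sigma\le1+\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reject}]
It suffices to show that no proposal is rejected in a phase with base level $R>\lambda\rho^\star$. Let $I$ be the interval of rounds in which this phase makes a proposal. In this proof, $r_s$ denotes the levels at its proposal in round $s$.

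For each $s\in I$, the value $R/\lambda$ is feasible in~\eqref{eq:rho} for $(\Delta_s,s/\lambda)$. So some distribution $\mu_s^\star$ of full support satisfies
\[
\ip{\mu_s^\star,G_s}\le R,\qquad \sqrt{\lambda s}\,\sigma_{\mu_s^\star}(\pi,\pi')\le R+G_s(\pi)+G_s(\pi').
\]
By Lemma~\ref{lem:track}(b) and homogeneity,
\begin{equation}\label{eq:prefix}
\ip{\mu_s^\star,r_s}\le21R,\qquad \sigma^2_{\mu_s^\star/s}(\pi,\pi')\le\frac{9\,(r_s(\pi)+r_s(\pi'))^2}\lambda .
\end{equation}
Choose a positive $c^\star$ with $|c^\star|\le1$ and
\[
c^\star(\pi,r)\ge\frac1{22k}\cdot\frac rR\sum_{s\in I:\ r_s(\pi)=r}\frac{\mu_s^\star(\pi)}s .
\]
This is possible because the right-hand sides sum to at most $\frac{21}{22k}\sum_{s\le T}\frac1s<1$.

Fix $j=((\pi,r),(\pi',r'))$. The rounds of $I$ in which both levels are current form an interval. Let $t_j$ be its last round and $t$ any of its rounds. Since $r_s\ge r_t$ for $s\ge t$,
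\[
\mu_t[c^\star]\ge\frac1{22k}\sum_{s=t}^{t_j}\frac{\mu_s^\star}s .
\]
By~\eqref{eq:prefix}, each measure $\mu_s^\star/s$ in this sum has variance at most $9(r+r')^2/\lambda$ for the pair $(\pi,\pi')$. By convexity, so does their average. Homogeneity and monotonicity then give
\[
F_{t,j}(c^\star)\le\frac{198\gamma k}{\lambda\,(t_j-t+1)},\qquad\text{and hence}\qquad \sum_{t\in I}F_{t,j}(c^\star)\le\frac{198\gamma k^2}\lambda\le1 .
\]
By Lemma~\ref{lem:cover}, the last proposal of the phase is accepted. Since a rejection ends a phase, none occurs.
\end{proof}

\section{Proof of Lemma~\ref{lem:explore}}

Each $e_t$ is a distribution, so $X_e=\sum_{t\le T'}\ip{e_t,G_t-G_{t-1}}$. Consider one phase, with base level $R$, and regard $e_t$ as zero after its last round. Since $G\ge0$, summation by parts bounds the contribution of the phase by $\sum_t\ip{e_t-e_{t+1},G_t}$. We split $e_t$ into its item parts and its remainder.

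The item $(\pi,r)$ contributes weight $c_t(\pi,r)R/(9kr)$ to $\pi$. This weight is nondecreasing until it drops to zero. The drop follows a round with $r_t(\pi)\le r$, in which $G_t(\pi)\le2r$. Since $|c_t|\le9k$, all items together contribute at most $2R$.

The remainder is $b_t\nu_t$, with $b_t=1-|\mu_t|/(9k)$. It is supported on $N_t$, where $G_t\le2R$. Within the phase,
\[
\sum_\pi\big(b_t\nu_t(\pi)-b_{t+1}\nu_{t+1}(\pi)\big)_+\le(b_t-b_{t+1})_++\frac{|N_t|-|N_{t+1}|}{|N_t|}.
\]
The first terms on the right sum to at most $1$, since $b_t-b_{t+1}\le(|c_{t+1}|-|c_t|)/(9k)$. The second terms sum to at most $\ln K$. The drop at the end of the phase adds at most $1$.

The phase thus contributes at most $2R(3+\ln K)\le2kR$. The base level at least doubles between phases, so the total is at most $4kR_{T'}$. \qed

\section{Proof of Lemma~\ref{lem:exploit}}

\paragraph{A surrogate for the learner's loss.}
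Consider the potential $\sum_\pi w(\pi)/\eta_t(\pi)$. Before Step~3 it equals $\sum_\pi p_t(\pi)e^{-\eta_t(\pi)\xi_t}/\eta_t(\pi)$, which is at least $\sum_\pi p_t(\pi)/\eta_t(\pi)-\xi_t$. After Step~5 it equals $\sum_\pi p_t(\pi)/\eta_t(\pi)-\ip{p_t,\tilde y_t}$. Its increase is therefore at most $\xi_t-\ip{p_t,\tilde y_t}$. Initialization and resets add at most $Ke^{-k}\sum_{r\in\mathcal R}r/(800k)\le1$ in total. The potential is nonnegative, so
\begin{equation}\label{eq:surrogate}
X_p\le Y_{T'}+1,\qquad\text{where } Y_t=\sum_{s\le t}\big(\xi_s+\ip{\nu_s,\ell_s}\big)-\min_\pi\ell_{1:t}(\pi).
\end{equation}

\paragraph{Regret against an active item.}
Suppose $(\pi,r)$ is first active in round $\tau+1$ and is still active in round $t$. Put $\eta=800k/r$ and $a_s=\eta\tilde y_s(\pi)\in[-\frac14,\frac34]$. The sums below run over $\tau<s\le t$. After Step~5 of round $t$, the weight of $\pi$ is
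\[
e^{-k}\exp\Big(\eta\sum\xi_s\Big)\prod(1-a_s)\le\tfrac54 .
\]
On $[-\frac14,\frac34]$ we have $-\ln(1-a)\le a+2a^2$. Hence $\eta\sum\xi_s\le2k+\sum a_s+2\sum a_s^2$. By Lemma~\ref{lem:track}(a),
\[
\sum a_s\le\eta\sum\bar y_s(\pi)+5k,\qquad \sum a_s^2\le2\eta^2\sum y_s(\pi)^2+\eta^2\sum v_s(\pi)\le9k .
\]
So $\sum(\xi_s-\bar y_s(\pi))\le25k/\eta=r/32$. Equivalently,
\begin{equation}\label{eq:item}
Y_t-G_t(\pi)\le Y_\tau-G_\tau(\pi)+r/32 .
\end{equation}

\paragraph{Retaining the gains.}
We prove two claims together, by induction on time. The first is that for $1\le t\le T'$,
\begin{equation}\label{eq:claim}
Y_t\le B_t-R_t/6 .
\end{equation}
The second is that every item $(\pi,r)$ first active in round $\tau+1$ satisfies
\begin{equation}\label{eq:birth}
Y_\tau-G_\tau(\pi)\le B_{\tau+1}-\begin{cases}0.49\,r&\text{if }r>R_{\tau+1},\\ 0.2\,r&\text{if }r=R_{\tau+1}.\end{cases}
\end{equation}
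For $\tau=0$, \eqref{eq:birth} holds because $Y_0=G_0(\pi)=0$ and $r=B_1$. Suppose it holds for all $\tau<t$. Apply~\eqref{eq:item} and~\eqref{eq:birth} to a leader after round $t$, whose level is some $r\ge R_t$. This gives $Y_t\le B_t-0.2r+r/32$, which implies~\eqref{eq:claim}.

Now let $(\pi,r)$ be first active in round $t+1$. There are three cases.
\begin{itemize}
\item Suppose $r>R_{t+1}$. Then $\pi$ was promoted to level $r$ in round $t$. So $G_t(\pi)\ge0.49r$, while $Y_t\le B_t$.
\item Suppose $r=R_{t+1}$ and a rejection occurred in round $t+1$. Then $r=B_{t+1}\ge2B_t$, so $Y_t\le B_t\le B_{t+1}-r/2$.
\item Suppose $r=R_{t+1}$ and no rejection occurred in round $t+1$. Since $r>r_t(\pi)\ge R_t$, some policy $\pi'$ came back at level $r$ in round $t$. Its item was above the base level when it first became active, so the first case of~\eqref{eq:birth} applies to it. With~\eqref{eq:item} and Lemma~\ref{lem:track}(c),
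\[
Y_t\le B_t-0.49r+r/32+G_t(\pi')\le B_t-0.3r .
\]
\end{itemize}
In each case \eqref{eq:birth} holds for $\tau=t$, which completes the induction. The lemma follows from~\eqref{eq:surrogate} and~\eqref{eq:claim}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\Delta=\Delta_\theta$ and $U=U_n(\Delta)$.

\paragraph{Short horizons.}
If $n<D$, then $m\le320\kappa D$. For MDPs, the claim follows from Lemma~\ref{lem:rho}(i). Otherwise, every $\vartheta$ with $\|\vartheta\|^2_{W(\bar\mu)}\le1/D$ lies in $\Theta$, so $\sigma^2_{\bar\mu}\le\kappa D$. Thus $\rho(\Delta,m)\le\max\{m,\sqrt{m\kappa D}\}\le320\kappa D$. From now on, assume $n\ge D$.

\paragraph{Perturbations that the algorithm cannot detect.}
Run the algorithm for $n$ rounds on $\theta_0=\theta/2$, whose gap vector is $\Delta/2$. Let $\hat\mu$ be the empirical distribution of its policies, and let $\mu=\E\hat\mu$. Then $n\ip{\mu,\Delta}=2\Reg_n(\theta_0)\le2U$. Define
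\[
\mathcal D=\big\{\vartheta\in\tfrac14\Theta:\ n\|\vartheta\|^2_{W(\mu)}\le\tfrac1{20}\big\}.
\]
Fix $\vartheta\in\mathcal D$ and a number $b\ge\frac4n\max_\pm\Reg_n(\theta_0\pm\vartheta)$.

The KL divergence between signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$, and here $|a'|\le\frac34$. By the chain rule, the divergence between the runs on $\theta_0$ and $\theta_0\pm\vartheta$ is at most $\frac{16}7\cdot\frac1{20}$. By Pinsker's inequality, their total variation distance is less than $\frac14$.

By Markov's inequality, the event $\ip{\hat\mu,\Delta_{\theta_0\pm\vartheta}}>b$ has probability at most $\frac14$ under $\theta_0\pm\vartheta$. It thus has probability less than $\frac12$ under $\theta_0$. So some realization of $\hat\mu$ avoids both events. For this realization, $\bar x=\sum_\pi\hat\mu(\pi)x_\pi$ satisfies $\ip{x_\pi-\bar x,\theta_0\pm\vartheta}\ge-b$ for all $\pi$. Hence
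\begin{equation}\label{eq:shift}
|\ip{x_\pi-\bar x,\vartheta}|\le b+\ip{x_\pi-\bar x,\theta_0}\le b+\Delta(\pi)/2 .
\end{equation}

\paragraph{Localization.}
First take $b=4M_n/n$. Up to an additive constant, the loss of $\pi$ under $\theta_0\pm\vartheta/2$ is $\frac12\Delta(\pi)\pm\frac12\ip{x_\pi-\bar x,\vartheta}$. By~\eqref{eq:shift}, it lies between $\frac14\Delta(\pi)-\frac b2$ and $\frac34\Delta(\pi)+\frac b2$. Its minimum over $\pi$ lies in $[-\frac b2,\frac b2]$. Both instances $\theta_0\pm\vartheta/2$ therefore belong to the set defining $U$.

We may now apply~\eqref{eq:shift} again, to $\vartheta/2\in\mathcal D$, with $b=4U/n$. Put $h(\pi)=(8U+D)/n+\Delta(\pi)$. The triangle inequality gives
\begin{equation}\label{eq:modulus}
|\ip{x_\pi-x_{\pi'},\vartheta}|\le h(\pi)+h(\pi')\qquad\text{for all }\vartheta\in\mathcal D\text{ and all }\pi,\pi'.
\end{equation}

\paragraph{Removing the constraint $\vartheta\in\frac14\Theta$.}
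We construct $\mu_0\ge0$ with $|\mu_0|\le1$ and $n\ip{\mu_0,\Delta}\le D$ such that $W=W(\mu+\mu_0)$ satisfies
\begin{equation}\label{eq:design}
\|x_\pi-x_{\pi'}\|^2_{W^{-1}}\le80n\,(h(\pi)+h(\pi'))^2 .
\end{equation}

In the general case, take $\mu_0=(D/n)\bar\mu$. If $n\|\vartheta\|_W^2\le\frac1{20}$, then $\ip{\psi,\vartheta}^2\le\frac1{20}$ for all $\psi\in\Psi$, so $\vartheta\in\mathcal D$. Maximizing~\eqref{eq:modulus} over this ellipsoid gives~\eqref{eq:design}.

For an MDP, choose for each pair $z$ a policy $\pi_z$ maximizing $q^\pi(z)/h(\pi)$, and give it mass $1/(nh(\pi_z))$. The bounds on $|\mu_0|$ and $n\ip{\mu_0,\Delta}$ hold because $nh\ge D\ge d$ and $h\ge\Delta$. Fix $\pi,\pi'$ and write
\[
x=x_\pi-x_{\pi'},\qquad \bar h=h(\pi)+h(\pi'),\qquad a=\|x\|^2_{W^{-1}} .
\]
By construction, $|x(z)|\le n\bar h\,q^{\mu_0}(z)$. Suppose $a>80n\bar h^2$, and let $\vartheta=2\bar hW^{-1}x/a$. Then $\|\vartheta\|_\infty<\frac1{40}$ and $n\|\vartheta\|_W^2<\frac1{20}$, so $\vartheta\in\mathcal D$. But $\ip{x,\vartheta}=2\bar h$, which contradicts~\eqref{eq:modulus}.

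\paragraph{Conclusion.}
Let $\mu'=(\mu+\mu_0)/|\mu+\mu_0|$, where the normalizer lies in $[1,2]$. By~\eqref{eq:design} and $160\kappa n\le m$,
\[
\sqrt m\,\sigma_{\mu'}(\pi,\pi')\le m\,(h(\pi)+h(\pi')),\qquad m\ip{\mu',\Delta}\le\frac mn(2U+D).
\]
So~\eqref{eq:rho} holds for $(\Delta,m)$ with $\rho=2(m/n)(8U+D)$. Since $m/n\le320\kappa$, the theorem follows. \qed

\end{document}
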